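# Complete Meshes of Adjacent Givens Rotations Have No False Minima for Almost Every Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

An orthogonal transform can be adapted by writing it as a product of Givens rotations and searching over the angles. Singular points of the parameterization (gimbal lock) can create local minima that the cost does not have on the orthogonal group. This paper studies *meshes*: products of real rotations of adjacent coordinates, in any order and of any length. A mesh is *complete* if the transforms it reaches have positive measure, which is possible with $N(N-1)/2$ angles in dimension $N$.

For every complete mesh and almost every correlation matrix, every local minimum of the off-diagonal energy or of the high-rate coding distortion is proven to diagonalize the matrix. More generally, a complete mesh adds no local minima to an arbitrary smooth cost after almost any linear perturbation of that cost.

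For the triangular parameterization of Goyal and Vetterli and almost every correlation matrix, gradient descent with a small step is shown to converge exponentially to an optimal transform from almost every initial condition. Their LMS-like update also converges from almost every initial condition, for independent Gaussian data and suitably decreasing steps. An example with $N=3$ shows that "almost every matrix" cannot be replaced by "every matrix."

## I. Introduction

Adaptive FIR Wiener filtering rests on a geometric fact: the performance surface is a convex quadratic, so local search cannot be trapped. Goyal and Vetterli [1] carried the search methods of adaptive filtering over to transform coding. They wrote an $N\times N$ transform as a product of $K=N(N-1)/2$ Givens rotations and applied random search, gradient descent, and an LMS-like update to the angles. They proved almost global convergence of gradient descent for $N=2$ and left larger $N$ open. The missing piece is a counterpart to the unimodality of the Wiener surface.

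The same question arises whenever rotation angles are the quantities being tuned. Examples include adaptive eigenvector filters [2], the triangular and rectangular meshes of programmable optics [3], [4], and the Givens circuits of quantum chemistry [5].

On the orthogonal group itself, standard diagonalization costs have no false minima [6], [7]. The difficulty comes from the parameterization. Levin, Kileel, and Boumal [8] showed that a parameterization preserves local minimality for all costs exactly where it is an open map, and Givens products need not be open at gimbal lock. The convergence theory in [9] accordingly assumes local surjectivity, and the disappearance of false minima in rotation circuits is often attributed to overparameterization [10]. It has been argued that singular points almost never create traps in quantum control [11], but that general argument has been disputed [12].

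This paper settles the question of local minima, for almost every source, for all products of real rotations of adjacent coordinates. There are only two cases. Either the product can diagonalize almost no correlation matrix, or for almost every correlation matrix *all of its local minima diagonalize*. No spare angles are needed, and the order of the rotations plays no further role. The second case includes the parameterization of [1] and the real triangular and rectangular meshes. The underlying theorem also applies to general smooth costs and to subspace tracking. For the parameterization of [1], we go on to prove almost global convergence of the deterministic and stochastic algorithms in every dimension, again for almost every source.

Several ingredients are borrowed. The strategy of discarding a null set of costs is familiar from low-rank semidefinite programming [13]. The symmetry and coordinates of Section IV-A are classical in the study of Schubert varieties [14]–[16]. The passage from saddle points to convergence follows [17]–[19]. The main new step is Lemma 3, which shows that a complete mesh is never one-sided at a singular point, however degenerate that point is.

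## II. Problem Definition, Strategy, and Outline

Let $X$ be a positive definite $N\times N$ correlation matrix. We seek $T\in SO(N)$ such that $Y=TXT^T$ is diagonal. "Almost every $X$" refers to Lebesgue measure on symmetric matrices, and "smooth" means $C^\infty$. Local minima need not be strict. A *false minimum* is a local minimum that is not global.

Let $G_{i,j}(\theta)$ equal the identity except for the submatrix $\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}$ in rows and columns $i,j$. Write $G_i=G_{i,i+1}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $E_{ij}$ denote a matrix unit.

*Definition 1:* A *mesh* is a map

$$T(\Theta)=G_{i_1}(\theta_1)\,G_{i_2}(\theta_2)\cdots G_{i_L}(\theta_L),\qquad \Theta\in\mathbb T^L, \tag{1}$$

where $i_1,\dots,i_L\in\{1,\dots,N-1\}$ are fixed. It is *complete* if its image has positive measure in $SO(N)$.

Completeness requires $L\ge K$, and a mesh that reaches every rotation is certainly complete. The parameterization used in [1] is

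$$T_\triangle(\Theta)=\big(G_{1,2}(\theta_{12})\cdots G_{1,N}(\theta_{1N})\big)\big(G_{2,3}(\theta_{23})\cdots G_{2,N}(\theta_{2N})\big)\cdots G_{N-1,N}(\theta_{N-1,N}). \tag{2}$$

Although its planes are not all adjacent, it is equivalent to a mesh.

*Lemma 1:* Suppose that exchanging the entries in positions $i_k,i_k+1$, for $k=1,\dots,K$, reverses the list $(1,\dots,N)$. Then this mesh is complete, and so is every mesh containing it as a subsequence. For the sequence $(1,\dots,N-1),(1,\dots,N-2),\dots,(1)$, the mesh equals $T_\triangle W$ up to shifts and sign changes of the angles, where $W$ is a fixed signed permutation.

*Proof:* Let $W_k=G_{i_1}(\pi/2)\cdots G_{i_k}(\pi/2)$ and $W_0=I$. Then

$$\prod_{k=1}^K G_{i_k}(\theta_k+\pi/2)=\Big(\prod_{k=1}^K W_{k-1}G_{i_k}(\theta_k)W_{k-1}^{-1}\Big)W_K .$$

The $k$th factor on the right rotates by $\pm\theta_k$ in the plane labeled by the two entries exchanged at step $k$. Each pair is exchanged exactly once, so the Jacobian of this product at $\Theta=0$ has rank $K$. Additional rotations can be set to the identity. The last sequence in the statement exchanges the pairs in lexicographic order. ∎

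The factor $W$ only replaces $X$ by $WXW^T$, so our results on meshes apply to (2). The rectangular mesh, which has $N$ alternating layers of odd and even indices, also satisfies the hypothesis of Lemma 1.

The strategy is as follows. Upper triangular matrices can be passed through a mesh. This confines all singular behavior to finitely many lower-dimensional cells, along which the transform can still move freely. A mesh may be unable to leave a cell to first order. However, its displacement from the cell is measured by determinants that are affine in each of $L$ local variables. Such polynomials are harmonic, so they have no local minima unless they are constant. For almost every cost, this rules out a local minimum over the cell.

Section III introduces the costs and exhibits an exceptional source. Section IV proves the main theorems. Section V applies them to search algorithms. Two analytic tools are proven in the appendices.

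## III. Performance Criteria

The two costs of [1] are

$$J_1=\sum_{i\ne j}Y_{ij}^2,\qquad J_2=\prod_i Y_{ii}.$$

The second determines the distortion of a Gaussian transform coder at high rate. We treat both through

$$J_h=\sum_i h(Y_{ii}),\qquad h \text{ smooth on }(0,\infty),\quad h''<0. \tag{3}$$

Indeed, $J_1=\|X\|_F^2+J_h$ for $h(t)=-t^2$, and $J_2=\exp J_h$ for $h=\log$. These relations preserve local minima, stationary points, and the signature of the Hessian at stationary points. Each $Y_{ii}$ is an average of the eigenvalues with doubly stochastic weights. By Jensen's inequality, every diagonalizing transform is therefore a global minimum.

For skew-symmetric $\Omega$,

$$\frac{d}{dt}J_h(e^{t\Omega}T)\Big|_{t=0}=2\sum_{i<j}\big(h'(Y_{ii})-h'(Y_{jj})\big)Y_{ij}\Omega_{ij}. \tag{4}$$

Equal variances make (4) degenerate, so we dispose of them first. A *second-order point* is a point at which the gradient vanishes and the Hessian is positive semidefinite. Any other stationary point is a *strict saddle*.

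*Lemma 2:* Fix $h$ and a smooth map $T:\mathbb T^L\to SO(N)$. For almost every $X$, the variances $Y_{11},\dots,Y_{NN}$ are distinct at every second-order point of $\Theta\mapsto J_h(T(\Theta))$.

*Proof:* Fix $i\ne j$ and put $\rho(\Theta,X)=Y_{ii}-Y_{jj}$. Suppose that $\rho=0$ at a second-order point $\Theta_0$ with Hessian $H$. Vary $X$ in the direction

$$q=T(\Theta_0)^T(E_{ii}-E_{jj})T(\Theta_0).$$

Then $\partial_qJ_h=\sum_kh'(Y_{kk})C_{kk}$, where $C(\Theta)=T(\Theta)qT(\Theta)^T$. The matrix $C(\Theta_0)$ is diagonal, so the first derivatives of $C$ at $\Theta_0$, which are commutators with $C(\Theta_0)$, have zero diagonal. Hence at $\Theta_0$, with gradients taken in $\Theta$,

$$\partial_q\nabla J_h=h''(Y_{ii})\nabla\rho,\qquad \partial_q\rho=2.$$

Linearizing the equations $\nabla J_h=0$, $\rho=0$ in the direction $q$ gives

$$Hv=-h''(Y_{ii})\nabla\rho,\qquad \langle\nabla\rho,v\rangle=-2 .$$

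A solution would satisfy $v^THv=2h''(Y_{ii})<0$, so there is none. By Lemma 4 in Appendix A, the matrices $X$ in question form a null set. ∎

Some sources must be excluded from any global convergence theorem, even among those with distinct eigenvalues. For the cost $J$ under discussion, let $\beta$ denote the maximum of $\|\nabla^2J\|$ over all angles.

*Proposition 1:* Let

$$X=\begin{bmatrix}2&1&0\\1&2&0\\0&0&4\end{bmatrix}.$$

In the parameterization (2), $\Theta_*=(0,\pi/2,0)$ is a false minimum of both $J_1$ and $J_2$. Gradient descent with step $0<\alpha\le1/\beta$ converges to a nondiagonalizing transform from all initial conditions near $\Theta_*$.

*Proof:* At $\Theta_*$ the diagonal of $Y$ is $(4,2,2)$, with $Y_{12}=Y_{13}=0$ and $Y_{23}=-1$. By (4), the transform is stationary on $SO(3)$. Conjugation by $G_{1,3}(\pi/2)$ carries the plane $(2,3)$ to the plane $(1,2)$. Thus $T_\triangle$ is constant on a line $\ell$ through $\Theta_*$, and every point of $\ell$ is stationary.

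The Jacobian at $\Theta_*$ has rank two. Its range corresponds to $\Omega=e_1v^T-ve_1^T$ with $v\perp e_1$. Along $e^{t\Omega}T$ the diagonal of $Y$ has no first-order change, and $J_h$ increases by

$$t^2\big(h'(2)-h'(4)\big)\,v^T(4I-Y)v+O(t^3).$$

The lower block of $Y$ has eigenvalues $1$ and $3$, so this quadratic form is positive definite. The Hessian is therefore positive definite on $\ell^\perp$ at points of $\ell$ near $\Theta_*$, and these points are local minima.

Near $\Theta_*$, a gradient step shrinks the distance to $\ell$ by a fixed factor, and its length is at most $\alpha\beta$ times that distance. An orbit starting close enough thus converges to a point of $\ell$. ∎

## IV. The Performance Surface of a Mesh

### A. Symmetry and Coordinates

To treat transforms and subspaces together, partition $\{1,\dots,N\}$ into blocks of consecutive indices. Let $B$ be the group of upper triangular matrices with positive diagonal. Let $Q\supseteq B$ be the group of block upper triangular matrices whose diagonal blocks have positive determinants.

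Let $\mathcal M$ be the manifold of cosets $[A]=AQ$ with $\det A>0$. If all blocks have size one, QR factorization identifies $\mathcal M$ with $SO(N)$. For two blocks of sizes $m$ and $N-m$, $\mathcal M$ is the manifold of oriented $m$-dimensional subspaces.

Put $\varphi(\Theta)=[T(\Theta)]$, and call the mesh *complete for $\mathcal M$* if the image of $\varphi$ has positive measure. In that case $d\varphi$ is onto somewhere by Sard's theorem, and hence on a dense open set by analyticity. Consequently, *the image of every nonempty open set of angles has interior points.*

**Passing triangular matrices through the mesh.** Let $\mathcal P_i$ be the group defined like $Q$ for the partition whose only nonsingleton block is $\{i,i+1\}$. Each element of $\mathcal P_i$ is uniquely and smoothly a product $G_i(\theta)b$ with $b\in B$. Given $A_k\in\mathcal P_{i_k}$, define $\Theta'=\chi(A_1,\dots,A_L)$ by

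$$b_0=I,\qquad b_{k-1}A_k=G_{i_k}(\theta_k')\,b_k,\quad b_k\in B.$$

Equivalently, $\Theta'$ is the unique vector such that

$$A_1\cdots A_kB=G_{i_1}(\theta'_1)\cdots G_{i_k}(\theta'_k)B\qquad\text{for all }k. \tag{5}$$

For $b\in B$, set

$$b\cdot\Theta=\chi\big(bG_{i_1}(\theta_1),G_{i_2}(\theta_2),\dots,G_{i_L}(\theta_L)\big).$$

By (5), this is a smooth action of $B$ on $\mathbb T^L$, and

$$\varphi(b\cdot\Theta)=b\,\varphi(\Theta). \tag{6}$$

This is the symmetry of the Bott–Samelson construction [14], [15]. It is here that adjacency of the planes is used.

**Coordinates.** Let $w$ be a signed permutation matrix of determinant one, with $we_j=\pm e_{\pi(j)}$. Consider the positions $(i,j)$ for which $i$ lies in a later block than $j$. Call such a position *tangential* if $\pi(i)<\pi(j)$ and *normal* otherwise. Let $\mathcal S_w$ and $\mathcal R_w$ be the spaces of matrices supported on the tangential and normal positions, respectively.

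Every block lower triangular matrix with identity diagonal blocks factors uniquely as $(I+s)(I+r)$ with $s\in\mathcal S_w$ and $r\in\mathcal R_w$. To see this, solve for the entries in order of block distance from the diagonal. Block LU factorization then shows that

$$\psi_w(s,r)=[\,w(I+s)(I+r)\,]$$

is a chart onto an open subset of $\mathcal M$ (compare [16]). The matrix $u(s)=w(I+s)w^{-1}$ is unit upper triangular, and

$$u(s)\,\psi_w(0,r)=\psi_w(s,r). \tag{7}$$

The Bruhat decomposition [20] states that the finitely many *cells* $\{\psi_w(s,0):s\in\mathcal S_w\}$ cover $\mathcal M$.

Suppose that $\varphi(\Theta)=\psi_w(s,0)$. By (6) and (7),

$$s'\longmapsto \big(u(s')u(s)^{-1}\big)\cdot\Theta \tag{8}$$

is a smooth family of angles through $\Theta$ whose image is $\psi_w(s',0)$. So a mesh can always move freely along its current cell. If $\mathcal R_w=\{0\}$, then (8) gives a smooth local right inverse of $\varphi$.

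### B. Leaving a Cell

Suppose that $\mathcal R_w\ne\{0\}$ and $\varphi(z)=[w]$. Call a unit vector $v\in\mathcal R_w$ an *exit direction at $z$* if there is a sequence $\Theta_n\to z$ with

$$\varphi(\Theta_n)=\psi_w(0,r_n),\qquad r_n\neq0,\qquad r_n/\|r_n\|\to v. \tag{9}$$

The exit directions form a compact set.

They need not be visible in the Jacobian. Take the rectangular mesh with $N=5$, beginning with the odd indices. Set the angles to $\pi/2$ in layers 1, 4, and 5, and to zero in layers 2 and 3. The ten columns of the Jacobian then involve only the planes $12,34,14,35,24,15$. They span exactly the tangent space of a six-dimensional cell. The next lemma therefore has to work at arbitrary order.

*Lemma 3:* Let the mesh be complete for $\mathcal M$, let $\mathcal R_w\ne\{0\}$, and let $\varphi(z)=[w]$. For every $\xi\in\mathcal R_w$ there is an exit direction $v$ at $z$ with $\langle\xi,v\rangle\le0$.

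*Proof:* Perturb each rotation by a shear. For $t\in\mathbb R^L$, put

$$A_k(t_k)=G_{i_k}(z_k)\big(I+t_kE_{i_k+1,i_k}\big)\in\mathcal P_{i_k},\qquad A(t)=A_1(t_1)\cdots A_L(t_L).$$

Let $\Theta(t)=\chi(A_1(t_1),\dots,A_L(t_L))$. Then $\Theta(0)=z$ and $\varphi(\Theta(t))=[A(t)]$. The $k$th angle depends only on $t_1,\dots,t_k$, and its derivative in $t_k$ at $0$ is $-1$. Thus $t\mapsto\Theta(t)$ is a local diffeomorphism at $0$.

For small $t$, factor

$$w^{-1}A(t)=(I+s(t))(I+r(t))\,c(t),\qquad c(t)\in Q. \tag{10}$$

The factors are smooth, with $s(0)=0$ and $r(0)=0$. The matrix $c(0)$ is orthogonal and lies in $Q$, so its diagonal blocks have determinant one.

For a normal position $(i,j)$, let $m$ be the last index of the block containing $j$. Take the leading $m\times m$ submatrix of $w^{-1}A(t)$, and replace its $j$th row by the first $m$ entries of row $i$ of $w^{-1}A(t)$. Let $D_{ij}(t)$ be the determinant of the result. These determinants form a polynomial map $D:\mathbb R^L\to\mathcal R_w$ with three properties.

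*(i) $D$ measures the displacement from the cell.* For a block lower triangular matrix with identity diagonal blocks, the determinant just described equals the $(i,j)$ entry. Right multiplication by $c(t)$ multiplies it by the leading $m\times m$ minor of $c(t)$, which tends to one. Since $s_{ij}=0$, (10) gives $D_{ij}=(1+o(1))\,(r+sr)_{ij}$. Hence

$$\|D(t)-r(t)\|\le\epsilon(t)\|r(t)\|,\qquad \epsilon(t)\to0\ \text{ as }t\to0. \tag{11}$$

*(ii) $D$ is not identically zero.* Otherwise (11) would give $r(t)=0$ near $0$. A neighborhood of $z$ would then map into a cell of positive codimension, contrary to completeness.

*(iii) $D$ is affine in each variable separately.* As $t_k$ varies, $A(t)$ changes by multiples of one rank-one matrix. Every minor is therefore affine in $t_k$.

By (ii), the vectors $\xi$ for which $\langle\xi,D(t)\rangle$ vanishes identically form a proper subspace. Take $\xi$ outside it. By (iii), $\langle\xi,D(t)\rangle$ is a nonzero harmonic polynomial, and it vanishes at $0$. By the minimum principle, it is negative along some sequence $t^{(n)}\to0$.

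Put $r_n=r(t^{(n)})$. By (11), $r_n\ne0$, and along a subsequence $r_n/\|r_n\|$ tends to some $v$ with $\langle\xi,v\rangle\le0$. We remove the tangential motion by setting

$$\Theta_n=u\big(s(t^{(n)})\big)^{-1}\cdot\Theta(t^{(n)}).$$

Then $\Theta_n\to z$, and (6) and (7) give (9).

The vectors $\xi$ treated so far are dense in $\mathcal R_w$. The remaining ones follow by compactness of the set of exit directions. ∎

### C. Absence of False Minima

Let $P\subseteq\mathbb R^d$ be open, and let $f:\mathcal M\times P\to\mathbb R$ be a smooth family of costs. Call $(x,p)$ *steerable* if the linear map

$$q\longmapsto\partial_q\,d_xf(x,p)$$

from $\mathbb R^d$ to the cotangent space at $x$ is onto. In words, changing the data can push the gradient in any direction. This is an open condition.

*Theorem 1:* Let the mesh be complete for $\mathcal M$. For almost every $p\in P$, the following holds. If $\Theta$ is a local minimum of $f(\varphi(\cdot),p)$ and $(\varphi(\Theta),p)$ is steerable, then $d\varphi(\Theta)$ is onto and $\varphi(\Theta)$ is a local minimum of $f(\cdot,p)$ on $\mathcal M$.

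*Proof:* If $\varphi(\Theta)$ lies in a cell with $\mathcal R_w=\{0\}$, both conclusions follow from (8). Fix $w$ with $\mathcal R_w\ne\{0\}$, and write $f(s,r,p)$ for the cost in the chart $\psi_w$. Call $p$ *bad* if there is a local minimum $\Theta$ such that $\varphi(\Theta)=\psi_w(s,0)$ for some $s$ and $(\varphi(\Theta),p)$ is steerable. It suffices to show that the bad set is null.

*Step 1: the position in the cell.* By (8), such a minimum satisfies $\partial_sf(s,0,p)=0$. The steerable solutions $(s,p)$ of this equation form a manifold of dimension $d$. Discard the critical values of its projection to $P$, which are null by Sard's theorem. At the remaining solutions, $\partial_s^2f$ is invertible. They are therefore covered by countably many smooth graphs $s=\sigma(p)$, with $p$ in an open set $P'$, on which steerability and invertibility hold. Fix one graph.

Define the normal gradient

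$$\xi(p)=\partial_rf(\sigma(p),0,p)\in\mathcal R_w .$$

This map is a submersion. Indeed, given $\eta\in\mathcal R_w$, steerability provides $q$ with $\partial_q(\partial_sf,\partial_rf)=(0,\eta)$. Implicit differentiation gives $\partial_q\sigma=0$, and so $\partial_q\xi=\eta$.

*Step 2: a common neighborhood of angles.* Let $p$ be bad on this graph, with local minimum $\Theta$. The function

$$\Theta'\longmapsto f\big(u(\sigma(p))\,\varphi(\Theta'),\,p\big)$$

has a local minimum at $u(\sigma(p))^{-1}\cdot\Theta$, which lies in $\varphi^{-1}([w])$. Fix a countable base for the topology of $\mathbb T^L$. Some member $V$ of the base meets $\varphi^{-1}([w])$ and satisfies

$$f\big(u(\sigma(p))\,\varphi(\Theta'),\,p\big)\ \ge\ f(\sigma(p),0,p)\qquad\text{for all }\Theta'\in V. \tag{12}$$

Fix any member $V$ that meets $\varphi^{-1}([w])$, and let $E$ be the relatively closed set of $p\in P'$ satisfying (12). By countability, it is enough to show that $E$ is null.

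*Step 3: the contradiction.* Suppose that $E$ has positive measure, and let $p_0\in E$ be a Lebesgue density point. Choose $z\in V\cap\varphi^{-1}([w])$. By Lemma 3, there is an exit direction $v$ at $z$ with $\langle\xi(p_0),v\rangle\le0$.

Insert the sequence (9) into (12). For large $n$ and every $p\in E$,

$$f(\sigma(p),r_n,p)\ge f(\sigma(p),0,p).$$

Subtracting, dividing by $\|r_n\|$, and passing to the limit gives $\langle\xi(p),v\rangle\ge0$ on $E$.

The function $p\mapsto\langle\xi(p),v\rangle$ thus vanishes at $p_0$ and is nonnegative on $E$. Its gradient at $p_0$ is nonzero because $\xi$ is a submersion. So $E$ has density at most $1/2$ at $p_0$, a contradiction. ∎

We now return to transform coding.

*Theorem 2:* Fix $N\ge2$, a mesh, and a cost $J$ equal to $J_1$, $J_2$, or any $J_h$ in (3).

(a) If the mesh is complete, then for almost every $X$, every local minimum of $J(T(\Theta))$ diagonalizes $X$ and is a global minimum.

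(b) If the mesh is not complete, then for almost every $X$, no choice of angles diagonalizes $X$.

*Proof:* For (a), it suffices to treat $J_h$. Take $\mathcal M=SO(N)$ and $p=X$, and discard the null sets of Lemma 2 and Theorem 1. At a local minimum the variances are distinct, so all the factors $h'(Y_{ii})-h'(Y_{jj})$ in (4) are nonzero.

With $T$ fixed, varying $X$ can change the off-diagonal entries of $Y$ arbitrarily while keeping its diagonal fixed. By (4), $(T,X)$ is steerable. Theorem 1 then shows that (4) vanishes for every $\Omega$. Hence $Y$ is diagonal.

For (b), the matrices that the mesh diagonalizes have the form $T^T\Lambda T$, with $\Lambda$ diagonal and $T$ in a null set. The map $(T,\Lambda)\mapsto T^T\Lambda T$ is smooth between manifolds of equal dimension, so it sends null sets to null sets. ∎

Theorem 1 also covers costs unrelated to coding.

*Corollary 1:*

(a) Fix a complete mesh and any smooth $f_0$ on $SO(N)$. For almost every $C\in\mathbb R^{N\times N}$, every local minimum of $f_0(T)+\operatorname{tr}(C^TT)$ over the angles gives a local minimum on $SO(N)$.

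(b) Let $\Pi(\Theta)$ be the projector onto the first $m$ columns of $T(\Theta)$, and suppose that the subspaces so obtained have positive measure. Fix any smooth $f_0$ on the rank-$m$ orthogonal projectors. For almost every symmetric $X$, every local minimum of $f_0(\Pi)-\operatorname{tr}(X\Pi)$ over the angles gives a local minimum over all such projectors. If $f_0=0$, it gives a principal $m$-dimensional subspace of $X$.

*Proof:* In both cases $\mathcal M$ is immersed in a space of matrices, and the parameter ranges over all linear functionals on that space. Every pair is therefore steerable. The last assertion holds because local maxima of $\operatorname{tr}(X\Pi)$ over projectors of fixed rank are global [21]. ∎

## V. Methods for Performance Surface Search

### A. Random Search

The fixed-step random search of [1] moves from $\Theta_n$ to $\Theta_n+\alpha\eta_n$ when this lowers the cost, and otherwise stays at $\Theta_n$. By Theorem 2, arbitrarily short trial steps are enough.

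*Corollary 2:* Fix a complete mesh, a cost $J$, and a matrix $X$ for which the conclusion of Theorem 2(a) holds. Let $\alpha>0$, and let the $\eta_n$ be i.i.d. with a density that is positive near $0$. From every initial condition, $J(\Theta_n)$ converges almost surely to its global minimum $J_{\min}$.

*Proof:* Fix $\epsilon>0$. No point of the compact set $\{J\ge J_{\min}+\epsilon\}$ is a local minimum. Each of its points therefore has a neighborhood on which, for some $\delta>0$, a trial lowers $J$ by at least $\delta$ with probability at least $\delta$. By compactness, one $\delta$ serves for the whole set.

An orbit remaining in the set would almost surely undergo infinitely many such decreases, which is impossible. Since the cost never increases, an orbit that leaves the set does not return. ∎

### B. Gradient Descent

Gradient descent can be attracted by degenerate saddles as well as by local minima. For the parameterization (2), we can exclude these too.

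*Theorem 3:* Use (2), and let $J$ be $J_1$ or $J_2$. For every $N\geq 2$ and almost every $X$:

(a) Every second-order point of $J$ diagonalizes $X$ and has a positive definite Hessian.

(b) For each $0<\alpha\le1/\beta$ and almost every $\Theta_0$, the iteration $\Theta_{n+1}=\Theta_n-\alpha\nabla J(\Theta_n)$ converges exponentially to angles that diagonalize $X$.

*Proof:* We first examine the kernel of $dT_\triangle$. The first column $x=T_\triangle e_1$ depends only on $\theta_{12},\dots,\theta_{1N}$. These are spherical coordinates for $x$, with

$$\|dx\|^2=\sum_{j=2}^N\Big(\prod_{l>j}\cos^2\theta_{1l}\Big)\,d\theta_{1j}^2 .$$

Hence any $v\in\ker dT_\triangle$ has $v_{1j}=0$ whenever $\cos\theta_{1l}\neq0$ for all $l>j$. If $v$ vanishes on the whole first group of angles, we may cancel that group in (2) and repeat the argument with the second group, and so on.

There are thus two possibilities.

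- No $\cos\theta_{ij}$ with $j\ge i+2$ vanishes. Then $dT_\triangle$ is invertible.
- Some such cosine vanishes. Choose the smallest such $i$, and then the largest such $j$. Then $v_{ij}=0$ for all $v\in\ker dT_\triangle$.

For (a), it suffices to treat $J_h$. Discard the null set of Lemma 2. As in the proof of Theorem 2, $(T,X)$ is then steerable at every second-order point.

Suppose that a second-order point with Hessian $H$ falls under the second possibility. Let $e$ be the coordinate vector of $\theta_{ij}$. Since $e$ is orthogonal to $\ker dT_\triangle$, it lies in the range of the adjoint of $dT_\triangle$. By steerability, some variation $q$ of $X$ gives $\partial_q\nabla J_h=e$.

Linearizing $\nabla J_h=0$, $\cos\theta_{ij}=0$ in this direction gives

$$Hv=-e,\qquad \langle e,v\rangle=0 .$$

A solution would have $v^THv=0$ and $Hv\ne0$, which is impossible for positive semidefinite $H$. By Lemma 4, this case occurs only for a null set of $X$.

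For all other $X$, the Jacobian is invertible at every second-order point. Then (4) vanishes for all $\Omega$, so $Y=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with distinct entries. The second derivative of $J_h$ along $e^{t\Omega}T$ is

$$2\sum_{i<j}\big(h'(\lambda_j)-h'(\lambda_i)\big)(\lambda_i-\lambda_j)\,\Omega_{ij}^2,$$

which is positive for $\Omega\ne0$. This proves (a).

For (b), apply Lemma 5 in Appendix B with no perturbation. Every orbit converges to a stationary point. Cover the strict saddles by the interiors of countably many of the balls in Lemma 5(b). An orbit converging to a strict saddle must then reach one of countably many null sets.

The update map is analytic, and its Jacobian $I-\alpha\nabla^2J$ is invertible at a maximum of $J$. The Jacobian is therefore invertible almost everywhere, so preimages of null sets are null. Almost every orbit thus converges to a second-order point. There, by (a), the eigenvalues of $I-\alpha\nabla^2J$ lie in $[0,1)$, so the convergence is exponential. ∎

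### C. Stochastic Update

The LMS-like algorithm of [1] replaces $X$ in $J_1$ by the one-sample estimate $x_nx_n^T$. With $y=T_\triangle(\Theta)x_n$, the update is

$$\Theta_{n+1}=\Theta_n-\alpha_n\nabla_\Theta\sum_{i\ne j}y_i^2y_j^2\,\Big|_{\Theta=\Theta_n}. \tag{13}$$

At gimbal lock, the sampling noise does not excite all directions. The proof below therefore uses the randomness of the initial condition to avoid saddles.

*Theorem 4:* Let the $x_n$ be i.i.d. $\mathcal N(0,X)$, and let $\alpha_n=an^{-\gamma}$ with $a>0$ and $3/4<\gamma\le1$. For almost every $X$ and almost every $\Theta_1$, the iteration (13) converges almost surely to angles that diagonalize $X$.

*Proof:* Take $X$ for which Theorem 3(a) holds with $J=J_1$. The sample cost equals $\|x_n\|^4-\sum_iy_i^4$, and $E[y_i^4]=3Y_{ii}^2$. Its mean is therefore $F=3J_1$, up to a constant. The sample gradient has the form

$$\nabla F(\Theta)+\Psi(\Theta)\zeta_n,$$

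where $\zeta_n$ is the vector of centered quartic monomials in $x_n$, and the entries of $\Psi$ are trigonometric polynomials.

Fix $0<\delta<\gamma-3/4$. Almost surely, $\|\zeta_n\|=O(n^\delta)$ by the Borel–Cantelli lemma, and $\sum_n n^{-1/2-\delta}\zeta_n$ converges because its variances are summable. Summation by parts then gives

$$S_n:=\sum_{k\ge n}\alpha_k\zeta_k=O(n^{1/2-\gamma+\delta}).$$

Fix a data sequence with these properties.

For large $n$, the map $\Theta\mapsto\Theta-\Psi(\Theta)S_n$ is a diffeomorphism close to the identity. In the variables $z_n=\Theta_n-\Psi(\Theta_n)S_n$, the update (13) becomes

$$z_{n+1}=z_n-\alpha_n\big(\nabla F(z_n)+e_n(z_n)\big),$$

where

$$e_n(z_n)=\nabla F(\Theta_n)-\nabla F(z_n)+\alpha_n^{-1}\big(\Psi(\Theta_{n+1})-\Psi(\Theta_n)\big)S_{n+1}.$$

Here $\Theta_n$ and $\Theta_{n+1}$ are regarded as functions of $z_n$. All derivatives of $F$ and $\Psi$ are bounded, so

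$$\|e_n\|_{C^1}=O\big(\|S_n\|+(1+\|\zeta_n\|)\|S_{n+1}\|\big)=O(n^{1/2-\gamma+2\delta}).$$

In the notation of Lemma 5, it follows that

$$\alpha_n\epsilon_n=O(n^{1/2-2\gamma+2\delta}),\qquad U_n=O(n^{2-3\gamma+4\delta}).$$

Since $\gamma-\delta>3/4$, both series in (14) converge when $\tau$ is close enough to one. Lemma 5 therefore applies from some time onward.

Each map (13) is a gradient step on an analytic periodic function. As in Theorem 3, its preimages of null sets are null. Hence, for almost every $\Theta_1$, the sequence $z_n$ converges to a second-order point, which diagonalizes $X$. The sequence $\Theta_n$ has the same limit. Fubini's theorem exchanges the order of the two "almost" quantifiers. ∎

## VI. Conclusions

For products of adjacent Givens rotations, the ability to reach a positive-measure set of transforms is enough to remove all false minima of the transform coding costs, for almost every source. Triangular matrices move the angles along each singular cell, and a minimum principle for minors prevents the mesh from being one-sided across it.

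For the parameterization of [1], the almost global convergence known for $N=2$ fails for some sources when $N=3$. With a small step, it holds for almost every source in every dimension.

Some questions remain open. We have not bounded the convergence time in terms of $N$. For meshes other than the triangular one, we have proven convergence of random search but not of plain gradient descent. Complex rotations, general products of nonadjacent rotations, and quantized updates have not been treated.

## Appendices

### A. A Form of Sard's Theorem

*Lemma 4:* Let $\Phi:\mathbb T^L\times P\to\mathbb R^a$ be smooth, with $P\subseteq\mathbb R^d$ open. Let $Z$ be the set of zeros $(\Theta,p)$ of $\Phi$ at which, for some $q$, the equation $\Phi_\Theta v+\Phi_pq=0$ has no solution $v$. Then the projection of $Z$ to $P$ is null.

*Proof:* Let $Z_k$ be the part of $Z$ where $d\Phi$ has rank $k$. Near a point of $Z_k$, choose $k$ components of $\Phi$ with independent differentials. Their common zeros form a manifold $\mathcal Y$ that contains all nearby points of $Z_k$.

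At each such point, the tangent space of $\mathcal Y$ contains $\ker d\Phi$ and has the same dimension, so the two are equal. The projection of this space to $\mathbb R^d$ omits $q$. These points are therefore critical for the projection $\mathcal Y\to P$, and their image is null by Sard's theorem. Countably many such neighborhoods cover each $Z_k$. ∎

### B. Perturbed Gradient Iterations

The following lemma combines the Łojasiewicz argument of [17], [19] with the saddle-avoidance principle of [18].

*Lemma 5:* Let $F$ be real analytic on $\mathbb R^K$ and periodic in each variable, with $\|\nabla^2F\|\le\beta$. Consider

$$z_{n+1}=z_n-\alpha_n\big(\nabla F(z_n)+e_n(z_n)\big),$$

where $0<\alpha_n\le1/\beta$, $\sum\alpha_n=\infty$, and $\|e_n\|_{C^1}\le\epsilon_n\to0$. Put $U_n=\frac12\sum_{k\ge n}\alpha_k\epsilon_k^2$. Assume that, for some $\tau\in(0,1)$,

$$\sum_n\alpha_n\epsilon_n<\infty,\qquad \sum_n\alpha_nU_n^\tau<\infty. \tag{14}$$

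(a) Every orbit converges to a stationary point of $F$.

(b) Every strict saddle is the center of a closed ball with the following property. For all large $n_1$, the points $z_{n_1}$ whose orbits remain in the ball for all $n\ge n_1$ form a null set.

*Proof:* Put $g_n=\|\nabla F(z_n)\|$. Taylor's theorem gives

$$F(z_{n+1})\le F(z_n)-\tfrac12\alpha_ng_n^2+\tfrac12\alpha_n\epsilon_n^2 .$$

Thus $F(z_n)+U_n$ decreases to a limit $F_\infty$. The quantity $V_n=F(z_n)+U_n-F_\infty$ satisfies $V_n-V_{n+1}\ge\alpha_ng_n^2/2$.

By the Łojasiewicz gradient inequality and compactness of the torus, after increasing $\tau<1$ if necessary,

$$|F-F_\infty|^\tau\le C\|\nabla F\|$$

wherever $|F-F_\infty|$ is small. Hence $V_n^\tau\le Cg_n+U_n^\tau$ for large $n$. If $g_n>U_n^\tau$, concavity gives

$$V_n^{1-\tau}-V_{n+1}^{1-\tau}\ge(1-\tau)\frac{V_n-V_{n+1}}{V_n^\tau}\ge\frac{1-\tau}{2(C+1)}\,\alpha_ng_n .$$

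For the other $n$, we have $\alpha_ng_n\le\alpha_nU_n^\tau$. Therefore $\sum\alpha_ng_n<\infty$, and by (14) the orbit has finite length. Its limit is stationary because $\sum\alpha_n=\infty$. This proves (a).

For (b), let $H$ be the Hessian at the saddle. Let $\Pi_-$ project onto its negative eigenspaces, whose eigenvalues are at most $-\mu<0$, and put $\Pi_+=I-\Pi_-$. In a small ball and for large $n$, the difference $\Delta_n$ of two orbits satisfies

$$\|\Delta_{n+1}-(I-\alpha_nH)\Delta_n\|\le\tfrac14\alpha_n\mu\|\Delta_n\|.$$

Put $\kappa=\sqrt2/4<1/2$. If $\|\Pi_-\Delta_n\|\ge\|\Pi_+\Delta_n\|$, then

$$\|\Pi_-\Delta_{n+1}\|\ge\big(1+(1-\kappa)\alpha_n\mu\big)\|\Pi_-\Delta_n\|,\qquad \|\Pi_+\Delta_{n+1}\|\le\big(1+\kappa\alpha_n\mu\big)\|\Pi_-\Delta_n\|.$$

The condition thus persists, and a nonzero difference satisfying it grows without bound. The closed set of points whose orbits remain in the ball therefore meets each line parallel to a fixed negative eigenvector at most once. By Fubini's theorem, it is null. ∎
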